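\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\Lie}{\mathrm{Lie}(F_1,\ldots,F_l)}

\title[A Short Proof of $\Gamma$-convergence]
{A Short Proof of $\Gamma$-convergence for the Training of Linear-Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Scagliotti proved that the regularized training costs of a linear-control system $\dot x=F(x)u$ are $\Gamma$-convergent in the weak topology of $L^2$ as the dataset grows, and he deduced a bound on the generalization error. We obtain this theorem from one substitution and one application of Gr\"onwall's inequality. The proof uses no Sobolev embedding, no Ascoli-Arzel\`a Theorem, no linearized equation and no subsequences. It only requires bounded Lipschitz vector fields and a continuous loss. The same estimate gives the generalization bound. We also include a short proof of the Universal Approximation Property that makes this bound small.

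\subsection*{Keywords}
Linear-Control System, $\Gamma$-convergence, Generalization Error, Deep Learning.
\subsection*{MSC2020 classification}
Primary: 49J45. Secondary: 49J15, 68T07, 93B05.
\end{abstract}

\maketitle

\section{Introduction}

A Residual Neural Network can be read as the Euler scheme of a control system, with the weights in the role of the controls (see \cite{E17,HR17}). Following this point of view, Scagliotti \cite{S21} studied the networks that come from the \emph{linear-control} system
\begin{equation}\label{eq:sys}
\dot x=F(x)u=\sum_{i=1}^l F_i(x)u_i,\qquad u\in\U:=L^2([0,1],\R^l).
\end{equation}
Agrachev and Sarychev \cite{AS1,AS2} had shown that, under a condition on the Lie algebra of the fields, the time-one flows $\Phi_u$ of \eqref{eq:sys} approximate on compact sets every diffeomorphism $\Psi$ diffeotopic to the identity. To learn $\Psi$ from its values at $M$ points, with empirical measure $\mu_M$, one fixes a loss $a$ and a parameter $\beta>0$ and minimizes
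\[
\F^M(u)=\int a(\Phi_u(x)-\Psi(x))\,d\mu_M(x)+\frac\beta2\|u\|_{L^2}^2 .
\]
The main theorem of \cite{S21} (Theorem~5.1 there) concerns the case where $\mu_M$ converges weakly to a measure $\mu$. It states that $\F^M$ $\Gamma$-converges, on every ball of $\U$ with the weak topology, to the functional $\F$ associated with $\mu$. It leads to the bound \cite[(1.7)]{S21} for the minimizers $\tilde u^M$ of $\F^M$: for large $M$,
\begin{equation}\label{eq:gen_intro}
\mathbb E_\mu[a(\Phi_{\tilde u^M}(\cdot)-\Psi(\cdot))]
\le 2\kappa_\beta+C_{a,\Psi,\beta}\,W_1(\mu_M,\mu),
\end{equation}
where $W_1$ is the Wasserstein distance and $\kappa_\beta\to0$ as $\beta\to0$.

The difficulty is to show that weak convergence of the controls forces convergence of the flows, \emph{uniformly in the initial point}. In \cite{S21} this takes three steps. First, single trajectories converge, by weak compactness in $W^{1,2}$, the compact embedding into $C^0$, and an identification of the limit (Lemma~2.1). Second, the flows are equi-Lipschitz, by the linearized equation (Lemma~2.2). Third, the Ascoli-Arzel\`a Theorem gives uniformity (Proposition~2.3). Related $\Gamma$-convergence results were later obtained in \cite{S22,SF23}, and the Sobolev compactness argument is still the one used in \cite[Proposition~2.3]{SS26}. A more direct proof of the first step is in Tr\'elat \cite[Proposition~3.3]{T00}. It combines Gr\"onwall's inequality with a lemma on equi-H\"older sequences, applied to the remainder $\int_0^tF(x(s))(u-v)(s)\,ds$. This remainder depends on the trajectory, so uniformity in the initial point needs a further argument.

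In this paper we replace the three steps by one computation. If $x$ and $y$ are trajectories driven by $u$ and $v$, we estimate, instead of $x-y$, the corrected difference
\[
z=x-y-F(x)w,\qquad w(t)=\int_0^t(u-v)(s)\,ds.
\]
The term containing $u-v$ cancels in $\dot z$. The resulting error is expressed through $w$ alone, which does not depend on the initial points and is small when $u$ and $v$ are weakly close.

The device is a classical one. Integration by parts gives estimates of this type for equations driven by paths of bounded variation (see Friz and Victoir \cite[Chapter~3]{FV10}). In Control Theory, passing to the primitive of the control is associated with Goh's transformation; see also \cite[Section~7]{BLM} for scalar inputs. Our contribution is to show that one such inequality, proved here from scratch, does the work of all the auxiliary results behind the $\Gamma$-convergence theorem, and under weaker hypotheses.

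In Section~\ref{sec:prel} we prove the inequality. In Section~\ref{sec:gamma} we deduce the main theorem, whose complete proof consists of Lemma~\ref{lem:key} and the paragraph following Theorem~\ref{thm:main}. We then recover the convergence of minimizers and \eqref{eq:gen_intro}. Section~\ref{sec:approx} is not needed for the main theorem. There we show that $\kappa_\beta\to0$, and we prove the approximation result that \cite{S21} quotes for this purpose.

\section{Notations and a Preliminary Estimate}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm of vectors and for the operator norm of matrices.

\begin{assumption}\label{ass:F}
There are constants $B,L$ such that $F:\R^n\to\R^{n\times l}$ satisfies $|F(x)|\le B$ and $|F(x)-F(y)|\le L|x-y|$ for all $x,y\in\R^n$.
\end{assumption}

This holds in the setting of \cite{S21}, where the fields belong to the space $C_b^\infty$ of smooth fields that are bounded with all their derivatives. For $u\in\U$ and $x_0\in\R^n$, system \eqref{eq:sys} has a unique absolutely continuous solution on $[0,1]$ with $x(0)=x_0$, and we set $\Phi_u(x_0):=x(1)$. Let $\U_\rho:=\{u\in\U:\|u\|_{L^2}\le\rho\}$, and note that $\int_0^1|u|\le\rho$ for $u\in\U_\rho$. For $u,v\in\U$ we define
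\begin{equation}\label{eq:d}
d(u,v):=|w(1)|+\|w\|_{L^2},\qquad\text{where } w(t):=\int_0^t(u-v)(s)\,ds.
\end{equation}
We use Gr\"onwall's inequality in the following form: if $f$ is continuous, $b\ge0$ is integrable, $c\geq 0$, and $f(t)\le c+\int_0^tbf$ on $[0,T]$, then $f(t)\le c\exp\int_0^tb$ on $[0,T]$.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:F}, for all $u,v\in\U_\rho$ and $x_0,y_0\in\R^n$,
\begin{equation}\label{eq:key}
|\Phi_u(x_0)-\Phi_v(y_0)|\le e^{L\rho}|x_0-y_0|+B\big(1+2L\rho e^{L\rho}\big)\,d(u,v).
\end{equation}
\end{lemma}

\begin{proof}
Let $\dot x=F(x)u$ and $\dot y=F(y)v$, with $x(0)=x_0$ and $y(0)=y_0$. Since $F$ is Lipschitz, $A(t):=F(x(t))$ is absolutely continuous, and $|\dot A|\le L|\dot x|\le LB|u|$ a.e. With $w$ as in \eqref{eq:d}, the function $z:=x-y-Aw$ satisfies a.e.
\[
\dot z=F(x)u-F(y)v-F(x)(u-v)-\dot Aw=\big(F(x)-F(y)\big)v-\dot Aw.
\]
As $|x-y|\le|z|+B|w|$, we get $|\dot z|\le L|v||z|+LB(|u|+|v|)|w|$. The last term has integral at most $2LB\rho\|w\|_{L^2}$ by the Cauchy-Schwarz inequality, and $z(0)=x_0-y_0$. Hence Gr\"onwall's inequality gives
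\[
|z(1)|\le e^{L\rho}\big(|x_0-y_0|+2LB\rho\|w\|_{L^2}\big).
\]
We conclude with $|x(1)-y(1)|\le|z(1)|+B|w(1)|$.
\end{proof}

\section{Growing Datasets and $\Gamma$-convergence}\label{sec:gamma}

Throughout this section Assumption~\ref{ass:F} and the following one are in force.

\begin{assumption}\label{ass:data}
The set $K\subset\R^n$ is compact, and the maps $\Psi:K\to\R^n$ and $a:\R^n\to[0,\infty)$ are continuous. The Borel probability measures $\mu_M,\mu$ on $K$ satisfy $\int_Kf\,d\mu_M\to\int_Kf\,d\mu$ for every continuous $f:K\to\R$.
\end{assumption}

Let $g_u(x):=a(\Phi_u(x)-\Psi(x))$. The training error and the expected generalization error are, respectively,
\[
E^M(u):=\int_Kg_u\,d\mu_M,\qquad E(u):=\int_Kg_u\,d\mu,
\]
so that $\F^M=E^M+\frac\beta2\|\cdot\|_{L^2}^2$ and $\F=E+\frac\beta2\|\cdot\|_{L^2}^2$. For $u\in\U_\rho$ and $x\in K$ we have $|\Phi_u(x)-x|\le B\rho$. Therefore $\Phi_u(x)-\Psi(x)$ lies in the closed ball $D_\rho\subset\R^n$ with center $0$ and radius $B\rho+\max_K|\mathrm{Id}-\Psi|$.

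\begin{definition}
The functionals $\F^M$ \emph{$\Gamma$-converge} to $\F$ on $\U_\rho$, with respect to the weak topology, if for every $u\in\U_\rho$:
\begin{itemize}
\item[(i)] $\liminf_M\F^M(u^M)\ge\F(u)$ for every sequence $u^M\weak u$ in $\U_\rho$;
\item[(ii)] $\limsup_M\F^M(u^M)\le\F(u)$ for some sequence $u^M\weak u$ in $\U_\rho$.
\end{itemize}
\end{definition}

The next statement contains \cite[Theorem~5.1]{S21}.

\begin{theorem}\label{thm:main}
Let $\rho>0$. If $u^M\weak u$ in $\U_\rho$, then
\begin{equation}\label{eq:cont}
\lim_{M\to\infty}E^M(u^M)=E(u).
\end{equation}
Consequently, $\F^M$ $\Gamma$-converges to $\F$ on $\U_\rho$ with respect to the weak topology.
\end{theorem}

\begin{proof}
The functions $w_M(t):=\int_0^t(u^M-u)(s)\,ds$ are bounded by $2\rho$, and they tend to $0$ at every $t\in[0,1]$ by the definition of weak convergence. So $d(u^M,u)\to0$ by dominated convergence, and \eqref{eq:key} with $x_0=y_0$ shows that $\Phi_{u^M}\to\Phi_u$ uniformly on $\R^n$. Since $a$ is uniformly continuous on $D_\rho$, and $g_u$ is continuous by \eqref{eq:key},
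\[
|E^M(u^M)-E(u)|\le\sup_K|g_{u^M}-g_u|+\left|\int_Kg_u\,d\mu_M-\int_Kg_u\,d\mu\right|\longrightarrow0.
\]
This is \eqref{eq:cont}. Condition (i) follows because the norm is weakly lower semi-continuous, and condition (ii) follows by taking $u^M=u$.
\end{proof}

\begin{remark}
Fields with linear growth, mentioned in a footnote of \cite{S21}, are covered too. Let $F$ be locally Lipschitz with $|F(x)|\le c(1+|x|)$. For $u\in\U_\rho$, Gr\"onwall's inequality gives $1+|x(t)|\le(1+|x_0|)e^{c\rho}$, so the trajectories starting in $K$ stay in a fixed ball. Multiplying $F$ by a cut-off function equal to $1$ on that ball restores Assumption~\ref{ass:F} and does not change the functionals on $\U_\rho$.
\end{remark}

\subsection{Convergence of the minimizers}
We now recover the consequences drawn in \cite{S21}, by the usual variational argument. Set
\[
\rho_\beta:=\Big(\frac2\beta\max_Kg_0\Big)^{1/2},\qquad
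\kappa_\beta:=\sup\Big\{E(\tilde u):\tilde u\in\arg\min_\U\F\Big\}.
\]

\begin{corollary}\label{cor:min}
The functionals $\F^M$ and $\F$ attain their minima on $\U$, all their minimizers lie in $\U_{\rho_\beta}$, and $\min\F^M\to\min\F$. Any sequence $\tilde u^M\in\arg\min\F^M$ is pre-compact in the strong topology of $L^2$, its cluster points minimize $\F$, and $\limsup_ME^M(\tilde u^M)\le\kappa_\beta$.
\end{corollary}

\begin{proof}
Outside $\U_{\rho_\beta}$ each functional exceeds its value at $0$. This ball is weakly sequentially compact. On it, each functional is weakly sequentially lower semi-continuous, by Theorem~\ref{thm:main} applied to a constant sequence of measures. Hence minimizers exist, and they lie in the ball.

Every subsequence of $(\tilde u^M)$ has a further subsequence with a weak limit $\tilde u$. Along it, for every $v\in\U$,
\[
\F(\tilde u)\le\liminf\F^M(\tilde u^M)\le\limsup\F^M(\tilde u^M)\le\lim\F^M(v)=\F(v).
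\]
Thus $\tilde u$ minimizes $\F$, and the choice $v=\tilde u$ gives $\F^M(\tilde u^M)\to\min\F$. By \eqref{eq:cont} we also have $E^M(\tilde u^M)\to E(\tilde u)\le\kappa_\beta$. Subtracting, $\|\tilde u^M\|_{L^2}\to\|\tilde u\|_{L^2}$, so the convergence is strong. All the claims follow, since the first subsequence was arbitrary.
\end{proof}

\subsection{The generalization error}
Recall that $W_1(\mu_M,\mu)$ is the infimum of $\int|x-y|\,d\pi(x,y)$ over the couplings $\pi$ of $\mu_M$ and $\mu$. Here we assume in addition that $a$ is $C^1$ and that $\Psi$ is $L_\Psi$-Lipschitz on $K$; both conditions hold in \cite{S21}. Let $L_a$ be the Lipschitz constant of $a$ on $D_\rho$. For $u\in\U_\rho$, inequality \eqref{eq:key} with $v=u$ says that $\Phi_u$ has Lipschitz constant $L_{\Phi_u}\le e^{L\rho}$. Integrating $|g_u(x)-g_u(y)|\le L_a(L_\Psi+L_{\Phi_u})|x-y|$ against a coupling, we get
\begin{equation}\label{eq:W}
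|E(u)-E^M(u)|\le L_a(L_\Psi+L_{\Phi_u})\,W_1(\mu_M,\mu).
\end{equation}
Let $\Lambda_\beta$ be the value of $L_a(L_\Psi+e^{L\rho})$ for $\rho=\rho_\beta$.

\begin{proposition}\label{prop:gen}
Let $\tilde u^M\in\arg\min\F^M$. For every $M\ge1$,
\begin{equation}\label{eq:allM}
E(\tilde u^M)\le\min\F+2\Lambda_\beta W_1(\mu_M,\mu).
\end{equation}
Moreover, \eqref{eq:gen_intro} holds for large $M$, with $C_{a,\Psi,\beta}=\Lambda_\beta$ if $\kappa_\beta>0$ and with $C_{a,\Psi,\beta}=2\Lambda_\beta$ if $\kappa_\beta=0$.
\end{proposition}

\begin{proof}
Let $\tilde u$ minimize $\F$, and put $\delta:=\Lambda_\beta W_1(\mu_M,\mu)$. By \eqref{eq:W},
\[
E(\tilde u^M)\le\F^M(\tilde u^M)+\delta\le\F^M(\tilde u)+\delta\le\F(\tilde u)+2\delta,
\]
which is \eqref{eq:allM}. If $\kappa_\beta>0$, then \eqref{eq:W} and Corollary~\ref{cor:min} give $E(\tilde u^M)\le E^M(\tilde u^M)+\delta\le2\kappa_\beta+\delta$ for large $M$.

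If $\kappa_\beta=0$, then $a$ vanishes at $\Phi_{\tilde u}(x)-\Psi(x)$ for $\mu$-a.e.\ $x$, and so does $\nabla a$, because $a\ge0$. By \eqref{eq:key}, $\Phi_{(1-t)\tilde u}-\Phi_{\tilde u}=O(t)$ uniformly as $t\to0^+$. Therefore $E((1-t)\tilde u)=o(t)$, and
\[
0\le\F((1-t)\tilde u)-\F(\tilde u)=-\beta t\|\tilde u\|_{L^2}^2+o(t).
\]
So $\tilde u=0$ and $\min\F=0$, and \eqref{eq:gen_intro} follows from \eqref{eq:allM}.
\end{proof}

\section{Approximation of Diffeomorphisms: Vanishing Regularization}\label{sec:approx}

To complete \eqref{eq:gen_intro} we show that $\kappa_\beta\to0$. In \cite{S21} this rests on the theorem of Agrachev and Sarychev \cite[Theorem~5.1]{AS2}. We prove that theorem by the standard technique of Lie saturation (see \cite{J97}, and \cite[Theorem~2.5]{GR15} for a similar density statement on compact manifolds). The product formula that the technique requires is again a case of Lemma~\ref{lem:key}.

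\begin{assumption}\label{ass:Lie}
The fields $F_1,\ldots,F_l$ belong to $C_b^\infty$. On each compact set, every smooth vector field is a uniform limit of elements of the Lie algebra $\Lie$ that they generate.
\end{assumption}

The Lie algebra strong approximating property assumed in \cite{AS2,S21} also asks for a $C^1$ bound on the approximating fields. We shall not need that bound.

Let $e^{tX}$ denote the flow of a field $X$, let $\|\cdot\|_\infty$ be the supremum norm on $\R^n$, and let $\G$ be the set of the uniform limits on $\R^n$ of flows $\Phi_u$, $u\in\U$. Clearly $\G$ is closed under uniform limits.

\begin{lemma}\label{lem:sat}
If $F_1,\ldots,F_l\in C_b^\infty$, then $\G$ is closed under composition and contains $e^X$ for every $X\in\Lie$.
\end{lemma}

\begin{proof}
The map $\Phi_v\circ\Phi_u$ is the flow of the control that runs through $u$ and then $v$ at double speed. For $f,g\in\G$,
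\[
\|f\circ g-\Phi_v\circ\Phi_u\|_\infty\le\|f-\Phi_v\|_\infty+L_{\Phi_v}\|g-\Phi_u\|_\infty .
\]
Choosing first $v$ and then $u$, we see that $f\circ g\in\G$.

The set $V:=\{X\in C_b^\infty:e^{tX}\in\G\text{ for all }t\in\R\}$ contains each $F_i$ and is stable under multiplication by scalars. It is closed in $C_b^\infty$ for uniform convergence, since Gr\"onwall's inequality gives $\|e^{tY}-e^{tX}\|_\infty\le|t|e^{|t|\mathrm{Lip}(X)}\|Y-X\|_\infty$. It remains to show that $X+Y$ and $[X,Y]$ belong to $V$ whenever $X,Y\in V$.

\emph{Sums.} Fix $t$ and consider the system $\dot x=tX(x)u_1+tY(x)u_2$. Let $u^k$ alternate between $(2,0)$ and $(0,2)$ on intervals of length $\frac1{2k}$, and let $u\equiv(1,1)$. Then $d(u^k,u)\le1/k$, so Lemma~\ref{lem:key} gives $(e^{tY/k}\circ e^{tX/k})^k\to e^{t(X+Y)}$ uniformly. Hence $X+Y\in V$.

\emph{Brackets.} The derivatives of positive order of $e^{\pm sX}$ are bounded, so the pull-back $Y_s:=(e^{sX})^*Y$ belongs to $C_b^\infty$. Its flow is $e^{-sX}\circ e^{tY}\circ e^{sX}$, hence $Y_s\in V$. The identity $\partial_sY_s=(e^{sX})^*[X,Y]$, used twice, gives $\partial_s^2Y_s=(e^{sX})^*[X,[X,Y]]$, which is bounded uniformly for $|s|\le1$. Thus the fields $(Y_s-Y)/s\in V$ converge uniformly to $[X,Y]$ as $s\to0$, and $[X,Y]\in V$.
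\end{proof}

\begin{theorem}\label{thm:UAP}
Let Assumption~\ref{ass:Lie} hold, and let $\Psi$ be a diffeomorphism of $\R^n$ diffeotopic to the identity. For every compact set $K$ and every $\e>0$ there is $u\in\U$ with $\sup_K|\Phi_u-\Psi|<\e$.
\end{theorem}

\begin{proof}
Let $(\Psi_t)_{t\in[0,1]}$ be a smooth family of diffeomorphisms joining $\mathrm{Id}$ to $\Psi$. The field $Y_t:=(\partial_t\Psi_t)\circ\Psi_t^{-1}$ is smooth in $(t,x)$. Take a closed ball $D$ containing all the points within distance $1$ of $\bigcup_t\Psi_t(K)$, a common Lipschitz constant $\lambda$ of the fields $Y_t$ on $D$, and $\eta>0$ with $\eta e^\lambda<\min\{1,\e\}$. By uniform continuity and Assumption~\ref{ass:Lie}, there are $N\geq1$ and $X_1,\ldots,X_N\in\Lie$ such that $|X_k-Y_t|\le\eta$ on $D$ for $t\in I_k:=[\frac{k-1}N,\frac kN]$.

For $x_0\in K$, the curve $y(t):=\Psi_t(x_0)$ solves $\dot y=Y_t(y)$. Let $x$ start at $x_0$ and solve $\dot x=X_k(x)$ on each $I_k$. As long as $|x-y|\le1$, both curves lie in $D$, so $|\dot x-\dot y|\le\eta+\lambda|x-y|$, and Gr\"onwall's inequality gives $|x-y|\le\eta e^\lambda<1$. By continuity this bound holds on all of $[0,1]$. Hence $e^{X_N/N}\circ\cdots\circ e^{X_1/N}$ is within $\eta e^\lambda<\e$ of $\Psi$ on $K$, and it belongs to $\G$ by Lemma~\ref{lem:sat}.
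\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:UAP} and Assumption~\ref{ass:data}, if $a(0)=0$, then $\kappa_\beta$ and $\min\F$ tend to $0$ as $\beta\to0^+$.
\end{corollary}

\begin{proof}
We argue as in \cite[Proposition~5.3]{S21}. For every $u\in\U$ we have $0\le\kappa_\beta\le\min\F\le E(u)+\frac\beta2\|u\|_{L^2}^2$. Let $\beta\to0^+$, and observe that $\inf_\U E=0$ by Theorem~\ref{thm:UAP}.
\end{proof}

\section*{Conclusions}

On bounded sets of controls, the flow of a linear-control system is Lipschitz jointly in the initial point and in the primitive of the control. With equal initial points, this estimate gives the $\Gamma$-convergence theorem of \cite{S21}. With equal controls, it gives the Wasserstein term in the generalization bound. With rapidly switching controls, it gives the product formula behind the Universal Approximation Property. The proof of the estimate rests on the cancellation of $F(x)(u-v)$ in Lemma~\ref{lem:key}, which is a direct consequence of the linearity in the controls.

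\end{document}
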